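# Coupling-Dependent Blankets for Ising Restricted and Deep Boltzmann Machines with Gaussian Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the interface-only reduction of a dense Ising restricted or deep Boltzmann machine can be improved, or spoiled, by choosing the blankets after seeing the Gaussian couplings. The reduction deletes the couplings inside each blanket. For $r$ blankets that cut every layer equally and are fixed in advance, Franchini, Concetti, Bardella and Pan bound the loss of pressure $D$ by
$$0\le \mathbb E D\le \frac{\kappa}{2r},$$
where $\kappa$ is the energy variance per spin. We assume that all adjacent layers are coupled, take the thermodynamic limit at fixed large $r$, and optimize over all equal partitions. The answer depends on the external fields and on the spectral radius $\rho(M)$ of the layer variance matrix.

At zero field, the upper bound holds for all partitions simultaneously, and
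$$\min D=\frac{\kappa}{2r}\ \text{ if }\rho(M)<1,\qquad
\min D\asymp-\Big(\frac{\log r}{r}\Big)^{3/4}\text{ if }\rho(M)=1,\qquad
\min D\asymp-\Big(\frac{\log r}{r}\Big)^{1/2}\text{ if }\rho(M)>1.$$
In a nonzero field, errors of order $\sqrt{\log r/r}$ occur with both signs. Consequently, for large $r$, some equal partition reproduces the limiting pressure exactly if and only if a field is present or $\rho(M)\ge1$.

## 1 Introduction

The interface-only (IO) reduction is the first step of the Constructive Cavity Method [1, 2]. The spins are divided into blankets $V_1,\dots,V_r$. The couplings inside a blanket form its core and are discarded, which makes the energy of each blanket linear in its own spins.

Franchini, Concetti, Bardella and Pan [3] carry out this step for restricted and deep Boltzmann machines (RBM/DBM) with layers $L_1,\dots,L_K$ and coupling strengths $\beta_p$. Let $Z_N$ and $\overline Z_N(V)$ be the full and IO partition functions, and put
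$$D_N(V)=\frac1N\log\frac{Z_N}{\overline Z_N(V)} .$$
Their core estimate is
$$0\le \mathbb E D_N(V)\le B_N(V):=\frac1{N^2}\sum_{p=1}^{K-1}\beta_p^2\sum_{\ell=1}^r|V_\ell\cap L_p|\,|V_\ell\cap L_{p+1}|. \tag{1}$$
The partition is chosen independently of the couplings, as it also is in the later treatment of general dense networks [4].

We ask what happens when the partition may depend on the couplings. A well-chosen partition might have a smaller error, and a badly chosen one might violate (1). We find that the first possibility is decided by the surface $\rho(M)=1$, which appears in Ref. [3] for a different reason, as the zero-field splitting instability. Here $\lambda_p$ are the layer proportions, and
$$M_{p,p+1}=2\beta_p^2\lambda_{p+1},\qquad M_{p+1,p}=2\beta_p^2\lambda_p,\qquad \kappa=2\sum_p\beta_p^2\lambda_p\lambda_{p+1},$$
with all other entries of $M$ equal to zero.

Let $\mathcal V_r$ be the set of *equal partitions*, whose cells $V_\ell\cap L_p$ have $|L_p|/r$ sites. For these, $B_N(V)\to\kappa/(2r)$. Let $D_N^{\max}$ and $D_N^{\min}$ be the extrema of $D_N$ over $\mathcal V_r$. Write $h=(h^{(p)})$ for the deterministic layer fields, and set
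$$t=\sqrt{\rho(M)},\qquad \beta_p=t\beta_p^{\rm c},\qquad \varepsilon_r=\sqrt{\frac{\log r}{r}} .$$
Thus $t$ is the inverse temperature in units of its critical value. Let $\mathcal P(t)$ be the limiting zero-field pressure at fixed $\lambda$ and $\beta^{\rm c}$.

**Theorem.** *Let $K\ge2$ and let all $\lambda_p,\beta_p$ be positive. There are constants $c,C,r_0>0$, independent of $r$, such that the following relations hold up to $o(1)$, with probability tending to one, as $N\to\infty$ at fixed $r$.*

**(a)** *Let $h=0$ and $r\ge2$. Then $D_N(V)\le B_N(V)$ simultaneously for all partitions into $r$ blankets, equal or not. Moreover,*
$$D_N^{\max}=\mathcal P(t)-\mathcal P\big(t\sqrt{1-1/r}\big)\in\Big[\frac cr,\frac{\kappa}{2r}\Big]. \tag{2}$$

**(b)** *Let $h=0$, $t\le1$ and $r\ge r_0$. Then $D_N^{\max}=\kappa/(2r)$ and*
$$c\big(c\,\varepsilon_r-(1-t)^2\big)_+^{3/2}\le\frac{\kappa}{2r}-D_N^{\min}\le C\big(C\varepsilon_r-(1-t)^2\big)_+^{3/2}. \tag{3}$$
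*In this part, the constants do not depend on $t$.*

**(c)** *Let $h=0$, $t>1$ and $r\ge r_0$. Then $c\,\varepsilon_r\le -D_N^{\min}\le C\varepsilon_r$.*

**(d)** *Let $h\neq0$ and $r\ge r_0$. Then both $D_N^{\max}$ and $-D_N^{\min}$ lie in $[c\,\varepsilon_r,C\varepsilon_r]$.*

**Corollary.** *Fix the model and a sufficiently large $r$. With probability tending to one, the following alternative holds.*

- *If $h=0$ and $\rho(M)<1$, every equal partition has $D_N(V)=\kappa/(2r)+o(1)$.*
- *Otherwise, some equal partition has $|D_N(V)|\le C/\sqrt N$.*

By (3), the value of $r$ beyond which the first alternative holds is of order $(1-t)^{-4}\log\frac1{1-t}$ as $t\uparrow1$.

Section 2 fixes the notation and collects some standard tools. Sections 3, 4, 5 and 6 prove parts (a), (c), (b) and (d), respectively. Section 7 derives the corollary and records some checks, and Section 8 compares the arguments with earlier work. Formula (2) and part (c) use results of Chen, Issa and Mourrat [5], which are stated where they are needed.

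## 2 The Ising RBM/DBM model and its cores

Let $N_p=|L_p|$ and $N_p/N\to\lambda_p$, with each $N_p$ divisible by $r$. The symmetric coupling matrix has entries
$$A_{ij}=\sqrt{2/N}\,\beta_pJ_{ij},\qquad i\in L_p,\ j\in L_{p+1},$$
where the $J_{ij}$ are independent standard Gaussians. Entries that do not join adjacent layers vanish. Put
$$H(x)=\tfrac12x^\top Ax,\qquad Z_N=\sum_{\sigma\in\{\pm1\}^N}\exp\Big(H(\sigma)+\sum_ph^{(p)}\sum_{i\in L_p}\sigma_i\Big).$$
The Gibbs measure is $G$, with average $\langle\cdot\rangle$. To leading order, the covariance of $H$ is $N\xi(\mathbf R)$, where $R_p$ is the normalized overlap in layer $p$ and
$$\xi(\mathbf q)=2\sum_p\beta_p^2\lambda_p\lambda_{p+1}q_pq_{p+1}=\tfrac12\sum_p\lambda_pq_p(M\mathbf q)_p .$$
The matrix $M$ is self-adjoint for the weights $\lambda_p$. Its positive eigenvector $\mathbf v$ satisfies $M\mathbf v=t^2\mathbf v$, and we normalize it by $\sum_p\lambda_pv_p=1$.

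The core matrix $A^V$ retains the entries whose two indices lie in one blanket. Its energy is $H^V$, and $\overline Z_N(V)$ is defined with $\overline H=H-H^V$ and the same fields. Hence
$$e^{-ND_N(V)}=\langle e^{-H^V}\rangle. \tag{4}$$

We write "w.h.p." for "with probability tending to one as $N\to\infty$". We repeatedly use Gaussian concentration: an $L$-Lipschitz function of $J$ deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2L^2}$. In particular, $D_N^{\max}$ and $D_N^{\min}$ concentrate on the scale $N^{-1/2}$.

### Size of the cores

An $a\times b$ standard Gaussian matrix has mean operator norm at most $\sqrt a+\sqrt b$. A principal submatrix of $A$ on $N/r$ given sites therefore has norm above $C/\sqrt r+u$ with probability at most $2e^{-cNu^2}$. So $\mathbb E\|A^V\|\le C/\sqrt r$ for fixed $V\in\mathcal V_r$ and large $N$. There are at most $(er)^{N/r}$ sets of $N/r$ sites, so w.h.p.
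$$\|A\|\le C,\qquad \max_{V\in\mathcal V_r}\|A^V\|\le C\varepsilon_r. \tag{5}$$
Together with (4), this proves the upper bounds in (c) and (d).

For any partition, $\|A^V\|\le\|A\|$. If $V'$ is obtained by moving $k$ sites, then $A^V-A^{V'}$ is supported on $k$ rows and $k$ columns. Thus
$$\max_\sigma|H^V(\sigma)-H^{V'}(\sigma)|\le C\|A\|\sqrt{kN}. \tag{6}$$

### Second moments

Let $S$ and $\overline S$ be the matrices of entry variances of $A$ and $A-A^V$. Let $\Pi$ be the orthogonal projection onto vectors that are constant on cells. It has nonnegative entries and rank at most $Kr$. We have
$$\overline S=\Pi\overline S\Pi,\qquad \|\overline S\|\le\|S\|\to t^2 .$$
If $y$ has independent coordinates with $\mathbb Ee^{sy_i}\le e^{s^2/2}$ for all $s$, Gaussian linearization gives
$$\mathbb E e^{\theta|\Pi y|^2/2}\le(1-\theta)^{-Kr/2},\qquad 0\le\theta<1. \tag{7}$$
For $h=0$ and $t<1$, this bounds $\mathbb EZ_N^2/(\mathbb EZ_N)^2$. The Paley–Zygmund inequality, concentration and continuity in $t$ recover the known annealed value (see [6])
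$$\mathcal P(t)=\log2+\kappa/2,\qquad t\le1. \tag{8}$$

### Pinning

For a probability measure $\nu$ on $\{\pm1\}^N$, write $\nu[\cdot]$ for its average, $\operatorname{Ent}(\nu)$ for its entropy and $\Sigma_\nu$ for its covariance matrix. At zero field,
$$\log Z_N=\max_\nu\{\nu[H]+\operatorname{Ent}(\nu)\}.$$
The Gibbs measure conditioned on an event of mass $\pi$ gives the value $\log Z_N+\log\pi$. The same statements hold for the IO model.

**Lemma 1** ([7, 8]). *For any measure on $\{\pm1\}^N$ and any $n\ge1$, there is a set of at most $n$ sites such that the conditional measures $\nu$ given those spins satisfy $\|\Sigma_\nu\|_F^2\le2N^2/n$ on average.*

*Proof.* Choose $j,i_1,\dots,i_n$ independently and uniformly. The mutual informations between $\sigma_j$ and $\sigma_{i_k}$, given $\sigma_{i_1},\dots,\sigma_{i_{k-1}}$, sum to at most $\log2$. By Pinsker's inequality, each is at least half of the corresponding mean squared conditional covariance. ∎

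## 3 The largest error at zero field

Throughout this section $h=0$. There are at most $r^N$ partitions, so we need a lower-tail estimate stronger than any fixed exponential.

### A uniform lower tail

**Lemma 2.** *Fix $r$ and $\delta,L>0$. For large $N$, every partition into $r$ blankets satisfies*
$$\mathbb P\big(\log\overline Z_N\le\mathbb E\log\overline Z_N-2\delta N\big)\le e^{-LN}.$$

*Proof.* For configurations $\sigma,\tau$, put $y_i=\sigma_i\tau_i$ and $Q(\sigma,\tau)=|\Pi y|^2\le N$. The covariance of $\overline H$ is $\mathcal C(\sigma,\tau)=\frac12y^\top\overline Sy$, so $|\mathcal C|\le\frac12\|S\|Q$.

We first follow Chatterjee's proof of disorder chaos [9]. Sample $\sigma^1,\sigma^2$ and $\tau^1,\tau^2$ from two IO systems whose couplings have correlation $s$. A subscript $ab$ denotes evaluation at $(\sigma^a,\tau^b)$. For $\theta\ge0$, Gaussian integration by parts gives
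$$\partial_s\mathbb E\langle e^{\theta Q_{11}}\rangle_s
=\mathbb E\big\langle e^{\theta Q_{11}}(\mathcal C_{11}-\mathcal C_{12}-\mathcal C_{21}+\mathcal C_{22})\big\rangle_s
\le2\|S\|\,\mathbb E\langle Q_{11}e^{\theta Q_{11}}\rangle_s .$$
For the inequality, expand the exponential and apply Hölder's inequality, using that the four $Q_{ab}$ have the same law.

It follows that $\mathbb E\langle e^{(1/4-2\|S\|s)Q}\rangle_s$ is nonincreasing while the exponent is positive. At $s=0$, gauge symmetry makes $y$ uniform, so (7) bounds this quantity by $2^{Kr/2}$. Hence
$$\varphi(s):=\frac1N\mathbb E\langle Q\rangle_s=\frac1N\sum_{i,j}\Pi_{ij}\,\mathbb E\big[\langle\sigma_i\sigma_j\rangle\langle\tau_i\tau_j\rangle\big]$$
is $O(1/N)$ at some fixed $s_0\in(0,1)$. By Hermite expansion, $\varphi$ is a power series with nonnegative coefficients of sum at most one. Thus $\varphi(s)\le s_0^{-d}\varphi(s_0)+s^d$ for every $d$. So $\varphi(s)\to0$ for every $s<1$, uniformly in the partition.

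For $\eta>0$, define
$$Y=\sup\big\{\nu[\overline H]+\operatorname{Ent}(\nu):\ \nu^{\otimes2}[Q]\le\eta N\big\}\le\log\overline Z_N .$$
The variance of $\nu[\overline H]$ is $\nu^{\otimes2}[\mathcal C]$. Therefore $Y$ is $C\sqrt{\eta N}$-Lipschitz.

To bound $Y$ below, take independent copies $H_1',\dots,H_k'$ of $\overline H$. Let $\nu$ be the average of the Gibbs measures of $H_a=\sqrt s\,\overline H+\sqrt{1-s}\,H'_a$. Then $\mathbb E\nu^{\otimes2}[Q]\le N(1/k+\varphi(s))$. Concavity of entropy gives
$$\nu[\overline H]+\operatorname{Ent}(\nu)\ge\log\overline Z_N-\frac2k\sum_a\max_\sigma|H_a-\overline H| ,$$
and the subtracted term has mean at most $C\sqrt{1-s}\,N$.

Choose $s$ close to one and $k$ large. By Markov's inequality and concentration of $\log\overline Z_N$, we have $Y\ge\mathbb E\log\overline Z_N-\delta N$ with probability at least $1/3$. Concentration of $Y$ now bounds the probability in the lemma by $2e^{-c\delta^2N/\eta}$. Take $\eta$ small. ∎

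A union bound gives $D_N(V)\le\mathbb ED_N(V)+o(1)$ for all partitions at once, w.h.p. Combined with (1), this proves the first assertion of (a).

### The value for equal partitions

We use Theorem 1.1 of Ref. [5] at time $1/2$ and zero auxiliary path. Consider a zero-field multi-species Ising model with proportions $\lambda_s$ and covariance $N\xi$, written in normalized overlaps. The theorem states that its mean pressure converges to
$$\log2+\frac{\xi(\mathbf 1)}2-\sup_{\mathbf q}\Big\{\frac12\int_0^1\xi(\mathbf q(x))\,dx-\sum_s\lambda_s\psi^*(q_s)\Big\},\qquad
\psi^*(q)=\sup_y\Big\{\int_0^1qy-\psi(y)\Big\}. \tag{9}$$
All paths are bounded, nonnegative and nondecreasing. The functional $\psi$ is the one-spin cascade transform, denoted $\psi_\circ$ there.

For $V\in\mathcal V_r$, the IO model has species $(p,\ell)$ with proportions $\lambda_p/r$. Choose $\ell_1$ uniformly, and then each $\ell_{p+1}$ uniformly among the labels different from $\ell_p$. The IO covariance function is
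$$\overline\xi(\mathbf q)=\Big(1-\frac1r\Big)\,\mathbb E_{\ell}\,\xi(q_{1,\ell_1},\dots,q_{K,\ell_K}).$$
Each $\ell_p$ is uniform. The expression maximized over $\mathbf q$ in (9) is therefore an average of the corresponding expressions for the full model at $t'=t\sqrt{1-1/r}$. Its supremum is at most that of this full model, and paths independent of $\ell$ give equality. Hence
$$\mathbb ED_N(V)\to\mathcal P(t)-\mathcal P(t').$$

Any fixed $V\in\mathcal V_r$ attains this value w.h.p., and by Lemma 2 no other exceeds it by more than $o(1)$. Finally, convexity of $\mathcal P$ and (8) give
$$\mathcal P(t)-\mathcal P(t')\ge(t-t')\,\frac{\mathcal P(t/2)-\mathcal P(0)}{t/2}\ge\frac cr .$$
This proves (a). With (8), it also gives the value of $D_N^{\max}$ in (b).

## 4 Blankets adapted to a magnetization

### The greedy assignment

For $a>0$, let $\mathcal M_a$ be the set of $m\in\mathbb R^N$ such that $\sum_im_i^4\le N$, and $\sum_{i\in L_p}|m_i|\ge aN$ for two consecutive values of $p$.

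**Lemma 3.** *There are $c,r_0>0$, depending only on $a,\lambda,\beta^{\rm c}$, such that for $r\ge r_0$, w.h.p.,*
$$\min_{V\in\mathcal V_r}H^V(m)\le-c\,t\,\varepsilon_rN\qquad\text{for all }m\in\mathcal M_a .$$

*Proof.* By scaling, take $t=1$. Fix $m\in\mathcal M_a$, and let $L_p,L_{p+1}$ be its two layers. Sort $L_p$ by $|m_i|$ and distribute its sites cyclically among the blankets. Each cell has $\sum|m_i|\ge aN/r-N^{1/4}$, hence $\sum m_i^2\ge a^2N/(4r)$ for large $N$. Cut the remaining layers, except $L_{p+1}$, into arbitrary equal cells.

For $j\in L_{p+1}$, the variables $g_{j\ell}=\sum_{i\in V_\ell}A_{ij}m_i$ are now defined. They are independent centered Gaussians of variance at least $c/r$. If $j$ is assigned to blanket $\ell(j)$, then $H^V(m)$ equals $\sum_jm_jg_{j\ell(j)}$ plus a centered term that does not involve the assignment.

Split $L_{p+1}$ into groups of $r$ sites. Within each group, take the sites in order of decreasing $|m_j|$, and give each the unused label that minimizes $m_jg_{j\ell}$. The resulting partition is equal.

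The labels available to $j$ are independent of its own variables, so every site has a nonpositive mean contribution. The first $\lceil r/2\rceil$ sites of a group have at least $r/2$ choices, and each contributes at most $-c|m_j|\varepsilon_r$ on average. These sites carry at least half of $\sum_j|m_j|$. Therefore
$$\mathbb E\min_VH^V(m)\le-4c_1\varepsilon_rN$$
for some $c_1>0$.

For every $V\in\mathcal V_r$,
$$\operatorname{Var}H^V(m)\le\frac CN\sum_\ell\Big(\sum_{i\in V_\ell}m_i^2\Big)^2\le\frac Cr\sum_im_i^4\le\frac{CN}r .$$
So the minimum exceeds $-2c_1\varepsilon_rN$ with probability at most $2e^{-c_2N\log r}$.

The set $\mathcal M_a$ contains a $\delta\sqrt N$-net with at most $(3/\delta)^N$ points. By (5), passing to the net changes each $H^V(m)$ by at most $C\delta\varepsilon_rN$. Choose $\delta$ with $C\delta\le c_1$, and then $r_0$ with $c_2\log r_0>\log(3/\delta)$. A union bound finishes the proof. ∎

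### The glass phase

Let $h=0$ and $t>1$. We first show that the overlaps do not vanish. Denote the supremum over $\mathbf q$ in (9), for the full model, by $f(t^2)$. It is a supremum of affine functions of $t^2$, so $f$ is convex. Also $f(0)=0$.

Let $Z$ be a standard Gaussian. On a constant path,
$$\psi(y)=y-\mathbb E\log\cosh(\sqrt{2y}Z)=y^2+O(y^3).$$
By Propositions 2.1 and 2.2 of Ref. [5], $\psi$ is $L^1$-continuous and convex. Its gradient on step paths is given in Proposition 2.5 there. At a constant path, that formula reduces to the constant $U=\mathbb E\tanh^2(\sqrt{2y}Z)$, which is therefore a subgradient. Hence
$$\psi^*(U)=yU-\psi(y)=U^2/4+O(U^3).$$
Testing (9) on the constant path $s\mathbf v$, for small $s>0$, gives
$$f(t^2)\ge\frac{t^2-1}4s^2\sum_p\lambda_pv_p^2-Cs^3>0 .$$

The finite-volume mean pressure is convex in $t$, with derivative $(\kappa-\mathbb E\langle\xi(\mathbf R)\rangle)/t+o(1)$. The upper limit of these derivatives is at most $\mathcal P'(t+)$. Thus
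$$\liminf_N\mathbb E\langle\xi(\mathbf R)\rangle\ge2t^2f'(t^2+)\ge2f(t^2)>0 .$$
Now $N_pN_{p+1}\langle R_pR_{p+1}\rangle=\|\langle\sigma_{L_p}\sigma_{L_{p+1}}^\top\rangle\|_F^2$. So there is $a>0$ such that, with probability bounded away from zero,
$$\|\langle\sigma_{L_p}\sigma_{L_{p+1}}^\top\rangle\|_F\ge4aN\quad\text{for some }p. \tag{10}$$

Assume (10) and fix $\eta\le1$. Apply Lemma 1 to $G$, with $n$ so large that $\|\Sigma_\nu\|_F$ has average at most $a\eta N$. Write $m=\nu[\sigma]$. By the triangle inequality, $|m_{L_p}||m_{L_{p+1}}|$ has average at least $3aN$. This product is at most $N$, so conditionings of total mass at least $a$ satisfy both
$$|m_{L_p}||m_{L_{p+1}}|\ge aN,\qquad\|\Sigma_\nu\|_F\le\eta N .$$
One of them has mass at least $a2^{-n}$. Its mean belongs to $\mathcal M_{a^2}$, since $|m_i|\ge m_i^2$. Using it as a trial measure for the IO model gives
$$ND_N(V)\le H^V(m)+\tfrac12\operatorname{tr}(A^V\Sigma_\nu)+O(1). \tag{11}$$

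For fixed $V$, consider the supremum of $\operatorname{tr}(A^V\Sigma)$ over $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le N$ and $\|\Sigma\|_F\le\eta N$. It has mean at most $CN/\sqrt r$ and is $C\eta\sqrt N$-Lipschitz. For $\eta$ small in terms of $r$, it is therefore at most $2CN/\sqrt r$ for all $V\in\mathcal V_r$, w.h.p.

Lemma 3 and (11) now give $D_N^{\min}\le-c\varepsilon_r+C/\sqrt r+o(1)$ with probability bounded away from zero. By concentration, this holds w.h.p. Part (c) follows for large $r$.

## 5 The paramagnetic phase and the critical window

Let $h=0$ and $t\le1$. In this regime a magnetization has a free-energy cost, which must be compared with the gain in Lemma 3. We measure the cost by the Thouless–Anderson–Palmer (TAP) functional [10]
$$\mathcal T(m)=H(m)+N\log2-\sum_iI(m_i)+\frac14\sum_{i,j}S_{ij}(1-m_i^2)(1-m_j^2),$$
$$I(y)=\frac{1+y}2\log(1+y)+\frac{1-y}2\log(1-y).$$
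Let $\mathcal T_V$ be the same expression with $\overline H$ and $\overline S$. On the event $\|A\|\le C$, the functions $\mathcal T/N$ and $\mathcal T_V/N$ have a common modulus of continuity on $[-1,1]^N$ for the distance $|m-m'|/\sqrt N$.

### TAP bounds for all partitions

**Lemma 4.** *There is an absolute constant $m_0>0$ with the following property. For $t<1$ and $\delta>0$, w.h.p., every $V\in\mathcal V_r$ satisfies*
$$\max_{\|m\|_\infty\le m_0}\mathcal T_V(m)-\delta N\le\log\overline Z_N(V)\le\max_{m\in[-1,1]^N}\mathcal T_V(m)+\delta N .$$

*Proof.* Fix a small $\eta$ and a point $m$ of the grid $(\eta\mathbb Z\cap[-1+\eta,1-\eta])^N$. Let $P_m$ be the product measure with mean $m$. Put
$$w=\sigma-m,\qquad F(\sigma)=\overline H(w)-\frac14\sum_{i,j}\overline S_{ij}w_i^2w_j^2,\qquad
\mathcal N_m=\{\nu:\|\nu[ww^\top]\|_F\le\eta N\},$$
$$Y_{V,m}=\sup_{\nu\in\mathcal N_m}\{\nu[F]-\mathrm{KL}(\nu\,|\,P_m)\}.$$
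For $\nu\in\mathcal N_m$ we have $|\nu[w]|^2\le\eta N$. We also have the identities
$$\overline H(\sigma)=\overline H(m)+m^\top(A-A^V)w+\overline H(w),\qquad w_i^2=1-m_i^2-2m_iw_i,$$
$$\operatorname{Ent}(\nu)=\operatorname{Ent}(P_m)-\mathrm{KL}(\nu\,|\,P_m)-\sum_i\nu[w_i]\operatorname{artanh}m_i .$$
On $\|A\|\le C$, they give
$$\sup_{\nu\in\mathcal N_m}\{\nu[\overline H]+\operatorname{Ent}(\nu)\}=\mathcal T_V(m)+Y_{V,m}+O\big(N\sqrt\eta\log(1/\eta)\big). \tag{12}$$

The variable $Y_{V,m}$ is $C\eta\sqrt N$-Lipschitz. It is therefore within $\sqrt\eta N$ of its mean, except with probability $2e^{-cN/\eta}$. For small $\eta$, this holds w.h.p. for all of the at most $(2r/\eta)^N$ pairs $(V,m)$.

*Upper bound.* We have $Y_{V,m}\le\log W$, where $W=P_m[e^F]$ has mean one. So $\mathbb EY_{V,m}\le0$.

By Lemma 1, the IO Gibbs measure has a conditioning $\nu$ with $\|\Sigma_\nu\|_F\le\eta N/2$ and with mass bounded below in terms of $\eta$. Round its mean toward zero to a grid point $m$. Then
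$$\|\nu[ww^\top]\|_F\le\eta N/2+4\eta^2N,$$
so $\nu\in\mathcal N_m$. For this $m$, the left side of (12) is at least $\log\overline Z_N(V)-O(1)$. This gives the upper bound when $\eta$ is small.

*Lower bound.* Let $w,w'$ be independent under $P_m$, and put $y_i=w_iw'_i$. We claim that $\mathbb Ee^{sy_i}\le e^{s^2/2}$ for all $s$, provided $|m_i|\le m_0$.

The function $\log\mathbb Ee^{sy_i}$ is smooth and even in $m_i$. Since $y_i$ is centered with variance $(1-m_i^2)^2$, near $s=0$ it equals
$$\log\cosh s-(m_i^2-m_i^4/2)s^2+O(m_i^2|s|^3).$$
This proves the claim for $|s|\le s_0$, with $s_0$ absolute. For $s_0\le|s|\le8$ it follows by continuity at $m_i=0$. For $|s|\ge8$ it follows from $|y_i|\le4$.

Let $\|m\|_\infty\le m_0$ and $\nu^*=e^FP_m/W$. Since $\|\overline S\|\le t^2+o(1)$ and $t<1$, (7) and Hölder's inequality give
$$\mathbb EW^2=\mathbb Ee^{y^\top\overline Sy/2}=O(1),\qquad
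\mathbb E\big[W^2\|\nu^*[ww^\top]\|_F^2\big]=\mathbb E\Big[e^{y^\top\overline Sy/2}\Big(\sum_iy_i\Big)^2\Big]=O(N),$$
uniformly in $V$ and $m$. By the Paley–Zygmund and Markov inequalities, the event that $W\ge1/2$ and $\nu^*\in\mathcal N_m$ has probability bounded below. On this event $Y_{V,m}\ge-\log2$.

Concentration gives $\mathbb EY_{V,m}\ge-O(\sqrt N)$. The left side of (12) is at most $\log\overline Z_N(V)$, so the lower bound holds on the grid. Continuity extends it to all $\|m\|_\infty\le m_0$. ∎

### The cost of a magnetization

**Lemma 5.** *Let $t\le1$. There are $a,c,C>0$, independent of $t$, with the following properties.*

*(i) W.h.p., for every $m\in[-1,1]^N$, with $u=|m|^2/N$,*
$$\frac{\mathcal T(m)-\mathcal T(0)}N\le-c\big[(1-t)^2u+u^3\big]+o(1).$$

*(ii) For each $s\in(0,1]$, w.h.p., there is $m$ with $\|m\|_\infty\le m_0$ and $m/(C\sqrt s)\in\mathcal M_a$ such that*
$$\frac{\mathcal T(m)-\mathcal T(0)}N\ge-C\big[(1-t)^2s+s^3\big].$$

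*Proof of (i).* Fix the values $q_p=|m_{L_p}|^2/N_p$ and put $\boldsymbol\alpha=M\mathbf q$. The last term of $\mathcal T/N$, minus its value at zero, is
$$\sum_p\lambda_p\Big(-\frac{\alpha_p}2+\frac{\alpha_pq_p}4\Big)+o(1). \tag{13}$$

Two vectors with these norms have overlaps $\mathbf R\le\mathbf q$. Since $\xi(\mathbf q-\mathbf R)\ge0$,
$$\xi(\mathbf q)-\xi(\mathbf R)\le\sum_p\lambda_p\alpha_p(q_p-R_p).$$
Applied with the finite-volume proportions, this says that the increments of $H$ are dominated by those of
$$\sum_p\sqrt{\alpha_p}\sum_{i\in L_p}g_im_i,$$
where the $g_i$ are independent standard Gaussians. The Sudakov–Fernique inequality allows a common deterministic term [11]. We may therefore replace $H$ by this linear process when bounding the expected maximum of $\mathcal T$.

In each layer, the empirical law of the $g_i$ converges to the standard Gaussian law in quadratic Wasserstein distance. Let $Y_p$ be the value of $m$ at a uniform site of $L_p$, and couple a standard Gaussian $Z$ optimally to the value of $g$ there. Then
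$$\frac1{N_p}\sum_{i\in L_p}g_im_i\le x_p+o(1),\qquad x_p=|\mathbb EZY_p|,$$
uniformly in $m$. Appendix A proves that
$$\Delta_p:=\mathbb EI(Y_p)-\frac{x_p^2}2-\frac{q_p^2}4\ \ge\ c\big[q_p^3+(\sqrt{q_p}-x_p)^2\big]. \tag{14}$$
After completing the square, the quantity to be bounded is
$$-\sum_p\lambda_p\Big[\frac12(\sqrt{\alpha_p}-x_p)^2+\Delta_p\Big]-\frac14\sum_p\lambda_pq_p(q_p-\alpha_p).$$
The last sum is nonnegative because $\rho(M)\le1$. By (14), the whole expression is at most
$$-c\sum_p\lambda_p\big[(\sqrt{\alpha_p}-\sqrt{q_p})^2+q_p^3\big].$$
Since $\sum_p\lambda_pv_p\alpha_p=t^2\sum_p\lambda_pv_pq_p$, the reverse triangle inequality gives
$$\sum_p\lambda_pv_p(\sqrt{\alpha_p}-\sqrt{q_p})^2\ge(1-t)^2\sum_p\lambda_pv_pq_p .$$
This proves the bound for the expected maximum at fixed $\mathbf q$, and concentration gives it w.h.p. To cover all $\mathbf q$, shrink each layer of $m$ so that $\sqrt{q_p}$ lies on a fine finite grid, and use continuity.

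*Proof of (ii).* Appendix B constructs a vector $z$ such that $H(z)\ge(t-o(1))N$ w.h.p., and each $z_{L_p}$ is uniform on the sphere of squared radius $N\lambda_pv_p$. The empirical law of its entries in $L_p$ thus converges, with all moments, to $N(0,v_p)$.

Let $m$ be $\sqrt s\,z$ with its entries truncated to $[-m_0,m_0]$. Then
$$\sqrt s\min(|z_i|,m_0)\le|m_i|\le\sqrt s|z_i|,$$
which gives $m/(C\sqrt s)\in\mathcal M_a$. Gaussian moment bounds give $|m-\sqrt s z|^2\le Cs^6N$. Hence $H(m)\ge(ts-Cs^3)N$ and $q_p=sv_p+O(s^3)$.

Using (13) and $I(y)\le y^2/2+y^4/12+Cy^6$, we obtain
$$\frac{\mathcal T(m)-\mathcal T(0)}N\ge-\frac{(1-t)^2}2s-\frac{1-t^2}4s^2\sum_p\lambda_pv_p^2-Cs^3 .$$
The middle term is absorbed by $2(1-t)s^2\le(1-t)^2s+s^3$. ∎

### The crossover

Let $t<1$. By (8),
$$\frac\kappa{2r}-D_N(V)=\frac{\log\overline Z_N(V)-\mathcal T_V(0)}N+o(1).$$
The definitions give
$$\mathcal T_V(m)-\mathcal T_V(0)=\mathcal T(m)-\mathcal T(0)-H^V(m)+E_V(m),\qquad0\le E_V(m)\le\frac{C|m|^2}r .$$

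By (5) and Lemmas 4 and 5(i), up to $o(1)$,
$$\frac\kappa{2r}-D_N^{\min}\le\sup_{u\ge0}\big\{C\varepsilon_ru-c(1-t)^2u-cu^3\big\}.$$
This is the upper bound in (3).

For the lower bound, $m=0$ gives the value zero. If $t\ge1/2$, apply Lemma 3 to the vector of Lemma 5(ii). Lemma 4 then gives
$$\frac\kappa{2r}-D_N^{\min}\ge Cs(x-s^2),\qquad x=c\varepsilon_r-(1-t)^2 .$$
We may take $c\le1/4$, so that $x>0$ forces $t\ge1/2$. When $x>0$, choose $s=\sqrt{x/3}$.

On $\|A\|\le C$, every $D_N(V)$ is Lipschitz in $t$ near $1$, with a common constant. The constants in (3) do not depend on $t$, so (3) extends to $t=1$. This proves (b).

## 6 External fields

Suppose $h^{(p)}\ne0$, and let $L_{p'}$ be adjacent to $L_p$. To lower the IO pressure, the core energy must be positive on nearly all of the Gibbs measure. We first find an observable with this property, and then choose blankets whose core energy approximates a multiple of it.

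### A positive observable

Put
$$\mu(\sigma)=\frac1{N_p}\sum_{i\in L_p}\sigma_i,\qquad b_j=\sum_{i\in L_p}A_{ij},\qquad X(\sigma)=\mu(\sigma)\sum_{j\in L_{p'}}b_j\sigma_j .$$
The process $H-X$ is independent of $b$.

**Lemma 6.** *There is $c_1>0$ such that $G(X\le2c_1N)\le e^{-c_1N}$ w.h.p.*

*Proof.* For $s\in[0,1]$ and $|y|\le|h^{(p)}|$, let $\Phi(s,y)$ be the mean pressure with $H$ replaced by $H-(1-s)X$ and $h^{(p)}$ replaced by $y$.

The modified coupling matrix has norm at most $2\|A\|$. So w.h.p. the local fields $\theta_i(\sigma)$ satisfy $\sum_i\theta_i^2\le CN$ for every $\sigma$. Also, w.h.p., half of the $|b_j|$ exceed a positive constant. Therefore
$$\sum_{i\in L_p}\operatorname{sech}^2\theta_i\ge cN,\qquad\sum_{j\in L_{p'}}b_j^2\operatorname{sech}^2\theta_j\ge cN .$$
Given the other layers, the spins of one layer are independent with variances $\operatorname{sech}^2\theta_i$. Bounding each Gibbs variance below by the mean conditional variance gives
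$$\partial_y^2\Phi\ge c,\qquad\partial_s^2\Phi\ge c\,\mathbb E\langle\mu^2\rangle_{s,y}-o(1).$$

Flipping $L_p$ together with all its couplings shows that $\Phi$ is even in $y$. Hence $|\mathbb E\langle\mu\rangle_{s,y}|\ge c$ at $y=h^{(p)}$, and so $\partial_s^2\Phi\ge c$ there. Since $b$ is centered and independent of $H-X$, we have $\partial_s\Phi=0$ at $s=0$. It follows that
$$\Phi(1,h^{(p)})-\Phi(0,h^{(p)})\ge4c_1$$
for some $c_1>0$. By concentration, $\langle e^{-X}\rangle\le e^{-3c_1N}$ w.h.p. Markov's inequality finishes the proof. ∎

### The assignment

Fix a sign $\pm$ and $\delta>0$. Cut every layer except $L_{p'}$ into equal cells, uniformly at random and independently of $A$. For $j\in L_{p'}$, put
$$g_{j\ell}=\sum_{i\in V_\ell\cap L_p}A_{ij}.$$
Assign $j$ to the blanket $\ell(j)$ for which $g_{j\ell}$ is closest to $\pm\gamma\varepsilon_rb_j$, where $\gamma>0$ is a constant. Write $e_j=g_{j\ell(j)}\mp\gamma\varepsilon_rb_j$.

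Let $\omega^2=\operatorname{Var}b_j$. In units of $\omega/\sqrt r$, the $g_{j\ell}$ are independent standard Gaussians. The target is $\pm\gamma\sqrt{\log r}\,Z$, where $Z=b_j/\omega$. With probability tending to one as $r\to\infty$, these Gaussians come within distance one of every point of $[-\sqrt{\log r},\sqrt{\log r}]$. On the exceptional event, bound $|e_j|$ using label $1$ and apply Cauchy–Schwarz. This gives
$$\limsup_{r\to\infty}\frac{\mathbb E|e_j|}{\gamma\varepsilon_r}\le\omega\,\mathbb E(|Z|-1/\gamma)_+ .$$

Choose $\gamma$ so that the right side is below $\delta/2$. The pairs $(\ell(j),e_j)$ are i.i.d., and $\ell(j)$ is uniform. So for large $r$, w.h.p., $\sum_j|e_j|\le\delta\gamma\varepsilon_rN$, and the cells of $L_{p'}$ have sizes $N_{p'}/r+o(N)$.

Let $\mu_\ell(\sigma)$ be the mean spin in $V_\ell\cap L_p$. Then
$$H^V(\sigma)=\sum_j\sigma_j\,g_{j\ell(j)}\,\mu_{\ell(j)}(\sigma)+H^\circ(\sigma).$$
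Conditionally on the cells and on $g$, the remainder $H^\circ$ is centered Gaussian with variance at most $CN/r$. Thus $\max_\sigma|H^\circ|\le CN/\sqrt r$ w.h.p. Setting $d(\sigma)^2=r^{-1}\sum_\ell(\mu_\ell-\mu)^2$, Cauchy–Schwarz gives
$$|H^V(\sigma)\mp\gamma\varepsilon_rX(\sigma)|\le C\gamma\varepsilon_rN\big(\delta+d(\sigma)\big)+\frac{CN}{\sqrt r}. \tag{15}$$

Fix $\sigma$. Its spins, arranged in the random cells, have the law of i.i.d. signs with mean $\mu$ conditioned on their most likely sum. That sum has probability at least $1/(N_p+1)$. Since $d^2\le\frac2r\sum_\ell|\mu_\ell-\mu|$, Hoeffding's inequality for each of the $2^r$ sign patterns gives
$$\mathbb P(d(\sigma)>\delta)\le(N_p+1)\,2^re^{-N_p\delta^4/8}.$$
The cells of $L_p$ are independent of $G$. Hence $G(d>\delta)\le e^{-N_p\delta^4/10}$ w.h.p.

Choose $\delta$ small in terms of $c_1$, then $\gamma$, and then $r_0$. Lemma 6 and (15) show that
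$$\pm H^V\ge c_1\gamma\varepsilon_rN$$
outside a set of Gibbs mass $e^{-c_2N}$, where $c_2>0$ does not depend on $r$. Move $o(N)$ sites to make the partition equal. By (6), this changes $H^V$ by $o(N)$.

For the minus sign, (4) gives $D_N(V)\le-c_1\gamma\varepsilon_r+o(1)$. For the plus sign, (4) and (5) give
$$e^{-ND_N(V)}\le e^{-c_1\gamma\varepsilon_rN+o(N)}+e^{(C\varepsilon_r-c_2)N}.$$
For large $r$ the first term dominates. This proves (d).

## 7 Exact partitions and checks

### Proof of the corollary

If $h=0$ and $t<1$, the right side of (3) vanishes for large $r$. This gives the first alternative.

In every other case, for large $r$, we have $D_N^{\min}<0<D_N^{\max}$ w.h.p. At $h=0$ and $t=1$, this uses $r\varepsilon_r^{3/2}\to\infty$. Any two equal partitions are joined by a sequence of exchanges of two sites in one layer. By (6), each exchange changes $D_N$ by at most $C/\sqrt N$. Take the partition at which the sign first changes. ∎

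### Two-layer RBM

For $K=2$ at criticality, $2\beta^2\sqrt{\lambda_1\lambda_2}=1$ and $v_p=\lambda_p^{-1/2}/(\sqrt{\lambda_1}+\sqrt{\lambda_2})$. The largest singular value of the coupling matrix gives
$$\frac1N\max_{|z_{L_p}|^2=N\lambda_pv_p}H(z)\to\sqrt2\,\beta\big(\sqrt{\lambda_1}+\sqrt{\lambda_2}\big)\sqrt{\lambda_1v_1\lambda_2v_2}=1 .$$
This agrees with the value constructed in Appendix B.

### Unequal cells

Some restriction on the cell sizes is necessary in the first alternative of the corollary. The partition into odd and even layers has empty cores and zero error at every temperature.

## 8 Relation with other results

For partitions independent of the disorder, Ref. [3] gives (1). Ref. [4, Eq. (2.22)] bounds the mean of the largest core energy per spin by $C/\sqrt r$ for equal blankets. Parts (c) and (d) show that coupling-dependent blankets exceed even this weaker bound, by a factor of order $\sqrt{\log r}$. The scale $\sqrt{\log r/r}$ is familiar from maximum $r$-cuts of random graphs [12].

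Lemmas 2 and 4 use Subag's idea [13] that near orthogonality of replicas improves concentration. Huang and Sellke [14] use it to obtain superlinear lower-tail speed for spherical ground states without external field. In Lemma 2, the orthogonal replicas come from Chatterjee's chaos and multiple-valley argument [9]. The identity for a fixed partition behind (2) is an averaging consequence of Ref. [5], related to the reduction of balanced models given there.

For single-species models, Belius [15] proves a TAP upper bound, and Chen, Panchenko and Subag [16] prove a generalized TAP representation. Pinning has been used for mean-field bounds in Ref. [17]. Lemma 4 combines these ideas in a form that covers exponentially many non-convex models at once. The exponent $3/4$ then comes from the matching cubic estimates of Lemma 5.

## 9 Discussion

For large $r$, the zero-field paramagnet is exactly the regime in which both sides of (1) survive an arbitrary choice of equal blankets. In that regime no choice improves the error, even by a constant factor.

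Elsewhere, the blankets can be correlated with a magnetization. At zero field, such a correlation can raise the IO pressure above its typical value but cannot lower it. A field gives nearly all configurations a common positive observable, and both signs become possible. At criticality, a squared magnetization $u$ gains order $\varepsilon_ru$ and costs order $u^3$, which produces the scale $\varepsilon_r^{3/2}$.

The exact partitions of the corollary match the pressure; we make no claim that they preserve the Gibbs measure. The leading constants in (3), (c) and (d), and the crossover as $t\downarrow1$, are not determined here.

## Appendix A. The one-site inequality

Let $Z$ be a standard Gaussian and $Y\in[-1,1]$, with any joint law. Changing the sign of $Y$ if necessary, put
$$x=\mathbb EZY\ge0,\qquad q=\mathbb EY^2,\qquad d=q-x^2=\mathbb E(Y-xZ)^2,\qquad\Delta=\mathbb EI(Y)-\frac{x^2}2-\frac{q^2}4 .$$
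We prove (14) by combining two lower bounds on $\Delta$.

The first comes from $I(y)\ge y^2/2+y^4/12+y^6/30$:
$$\Delta\ge\frac d2+\frac{\mathbb EY^4-3q^2}{12}+\frac{q^3}{30}\ge\frac{U(q)-x^2}2,\qquad U(q)=q-\frac{q^2}3+\frac{q^3}{15}. \tag{16}$$
In particular, $d\le2\Delta+q^2/3$.

For the second, let $\sigma=\pm1$ have conditional mean $Y$ given $(Y,Z)$. The mutual information between $\sigma$ and $Z$ is at most $\mathbb EI(Y)$. It is at least $-\frac12\log(1-x^2)$, because $\mathbb E(Z-x\sigma)^2=1-x^2$ and the Gaussian maximizes differential entropy at fixed second moment. Hence
$$\Delta\ge\Theta(x^2)-\frac{q^2}4,\qquad\Theta(u)=-\frac12\log(1-u)-\frac u2\ge\frac{u^2}4+\frac{u^3}6. \tag{17}$$

*Values of $q$ bounded below.* For $0<q\le1$, direct differentiation gives
$$\frac{d}{dq}\Big[\Theta(U(q))-\frac{q^2}4\Big]=\frac{q^3}{2(1-U(q))}\Big(\frac7{45}-\frac{2q}{45}+\frac{q^2}{75}\Big)>0 .$$
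So $\Theta(U(q))>q^2/4$. If $x^2<U(q)$, the last bound in (16) is positive. Otherwise the bound in (17) is positive. The maximum of the two is continuous on $q_0\le q\le1$, $0\le x^2\le2/\pi$. Thus $\Delta\ge c(q_0)>0$ whenever $q\ge q_0>0$.

*Small values of $q$.* We may assume $\Delta\le q^3$, so that $d=O(q^2)$. Convexity of the fourth power gives
$$\mathbb EY^4\ge3x^4+4x^3\,\mathbb E[Z^3(Y-xZ)]\ge3x^4-4\sqrt{15d}\,x^3\ge3q^2-O(q^{5/2}).$$
The first inequality in (16) now improves the estimate to $d=O(q^{5/2})$. Then (17) gives $\Delta\ge q^3/6-O(q^{7/2})$.

The two cases show that $\Delta\ge cq^3$ on $[0,1]$. Finally, for $q>0$,
$$(\sqrt q-x)^2\le d^2/q\le d.$$
If $d\ge2q^2/3$, then $d\le4\Delta$. Otherwise $d^2/q\le q^3$. In both cases $(\sqrt q-x)^2\le C\Delta$, which completes the proof of (14).

## Appendix B. A vector of large energy

We construct the vector used in Lemma 5(ii) by the Gaussian conditioning method of Ref. [18]. By scaling, take $t=1$.

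Fix $n$ and consider walks $w=(p_0,\dots,p_k)$ on the layer chain, with $0\le k<n$. We build orthonormal vectors $e_w$, each supported on the last layer of its walk. For $k=0$, choose independent uniform unit vectors.

Process the walks with $k<n-1$ in order of increasing length. To process a walk $w$ ending at $p$, reveal $Ae_w$. For each neighbor $p'$ of $p$, project $(Ae_w)_{L_{p'}}$ off all vectors built so far, and normalize it to obtain $e_{wp'}$.

Conditionally on the past, $A$ keeps its original law on the orthogonal complement of the processed vectors. The projected vector is therefore an isotropic Gaussian in $N_{p'}-O(1)$ dimensions, and
$$e_{wp'}^\top Ae_w\to\sqrt{M_{pp'}}$$
in probability. Apart from these parent–child entries, all entries of $A$ between the constructed vectors vanish in the limit. Indeed, two vectors that are both present and unprocessed at some stage have an entry of order $N^{-1/2}$. A vector built after the children of $w$ is orthogonal to $Ae_w$.

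Put
$$z=\sum_wc_we_w,\qquad c_w=\Big(\frac Nn\,\lambda_{p_0}v_{p_0}\prod_{i<k}M_{p_ip_{i+1}}\Big)^{1/2}.$$
Since $\sum_p\lambda_pv_pM_{pp'}=\lambda_{p'}v_{p'}$, we have $|z_{L_p}|^2=N\lambda_pv_p$. Moreover,
$$H(z)=\sum_{w,p'}c_wc_{wp'}\sqrt{M_{pp'}}+o(N)=\sum_{w:\,k\ge1}c_w^2+o(N)=\Big(1-\frac1n\Big)N+o(N).$$
The construction is invariant in law under rotations of each layer, so each $z_{L_p}$ is uniform on its sphere. Letting $n\to\infty$ sufficiently slowly gives the required vector.

## References

[1] S. Franchini, *Universal scaling limits for spin networks via martingale methods*, Proc. R. Soc. A **481** (2025), 20240774.

[2] S. Franchini, *Simplified Parisi Ansatz III: Constructive Cavity Method and Ultrametricity*, arXiv:2610.34710 (2026).

[3] S. Franchini, F. Concetti, G. Bardella, and L. Pan, *Constructive Cavity Method for Ising Restricted and Deep Boltzmann Machines with Gaussian Couplings*, arXiv:2610.36505 (2026).

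[4] S. Franchini, *Blanket theory for dense networks*, arXiv:2611.23960 (2026).

[5] H.-B. Chen, V. Issa, and J.-C. Mourrat, *Free energy of non-convex multi-species spin glasses with centered Ising spins*, arXiv:2606.16636 (2026).

[6] D. Alberici, P. Contucci, and E. Mingione, *Deep Boltzmann machines: Rigorous results at arbitrary depth*, Ann. Henri Poincaré **22** (2021), 2619–2642.

[7] A. Montanari, *Estimating random variables from random sparse observations*, Eur. Trans. Telecommun. **19** (2008), 385–403.

[8] P. Raghavendra and N. Tan, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, Proceedings of SODA (2012).

[9] S. Chatterjee, *Disorder chaos and multiple valleys in spin glasses*, arXiv:0907.3381 (2009).

[10] D. J. Thouless, P. W. Anderson, and R. G. Palmer, *Solution of "Solvable model of a spin glass"*, Philos. Mag. **35** (1977), 593–601.

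[11] R. A. Vitale, *Some comparisons for Gaussian processes*, Proc. Amer. Math. Soc. **128** (2000), 3043–3046.

[12] A. Coja-Oghlan, C. Moore, and V. Sanwalani, *MAX k-CUT and approximating the chromatic number of random graphs*, Random Structures Algorithms **28** (2006), 289–322.

[13] E. Subag, *Free energy landscapes in spherical spin glasses*, arXiv:1804.10576 (2018).

[14] B. Huang and M. Sellke, *A constructive proof of the spherical Parisi formula*, arXiv:2311.15495 (2023).

[15] D. Belius, *High temperature TAP upper bound for the free energy of mean field spin glasses*, arXiv:2204.00681 (2022).

[16] W.-K. Chen, D. Panchenko, and E. Subag, *The generalized TAP free energy*, arXiv:1812.05066 (2018).

[17] V. Jain, F. Koehler, and A. Risteski, *Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective*, Proceedings of STOC (2019).

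[18] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Commun. Math. Phys. **325** (2014), 333–366.
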